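\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\gD}{\mathcal{D}}
\newcommand{\gE}{\mathcal{E}}
\newcommand{\gH}{\mathcal{H}}
\newcommand{\gL}{\mathcal{L}}
\newcommand{\gP}{\mathcal{P}}
\newcommand{\gR}{\mathcal{R}}
\newcommand{\gS}{\mathcal{S}}
\newcommand{\gZ}{\mathcal{Z}}
\newcommand{\Ls}{\mathcal{L}_{\mathrm{s}}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator{\Var}{Var}

\title{Population Sharpness Is Not Enough in Domain Generalization:\\ Optimal Risk Bounds from Individual Mini-Batch Sharpness}
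\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Domain generalization (DG) asks for models whose risk stays low when the test distribution departs from the source domains. Song et al.\ (2025) supported domain-wise sharpness minimization with a theorem stating that individual sharpness bounds the average worst-case domain risk, whereas global sharpness does not. However, we show that this bound is false, and that no hypothesis preserved under mixing of domains can make both halves of the statement true. We then prove both halves for sharpness measured on mini-batches of size $m$. The bound is non-asymptotic and dimension-free, and it applies to cross-entropy networks of any depth. Its radius carries an explicit factor $\kappa_m\sim\sqrt{\pi m/2}$. For every even $m$ this factor equals $2^m/\binom{m}{m/2}$ and is exactly optimal, for KL, total variation, $W_1$ and $W_\infty$ shifts. We also determine, up to absolute constants and at every radius and batch size, how much of the worst-case risk this sharpness can miss under KL, total variation and $W_p$ shifts. For small KL shifts and for $W_2$ shifts, the usual additive divergence penalty drops by a factor of order $\sqrt m$ once the radius passes a threshold. For total variation and $W_1$, no such drop occurs.
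\end{abstract}

\section{Introduction}

A model trained on a few source domains is often deployed on data that matches none of them. \emph{Domain generalization} (DG) studies how to keep the risk low under such shifts without access to target data. One successful approach is to seek flat minima, by weight averaging \citep{cha} or by Sharpness-Aware Minimization (SAM) \citep{foret,wang}. This raises a basic question: when does stability under perturbations of the \emph{parameters} imply stability under perturbations of the \emph{distribution}?

Song et al.~\citep{song} proposed an appealing answer. Their main result (Theorem~3.2 there) states that the worst-case risk near the source domains is at most the training loss plus the average \emph{individual} sharpness of the domains. It also states that the \emph{global} sharpness of the total loss admits no such bound. In contrast to the bounds of \citep{cha,schapiro}, the inequality has no additive divergence term: sharpness alone pays for the shift.

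However, the inequality does not hold. Gradients of different samples can cancel inside one domain, just as gradients of different domains cancel in the total loss. We show that the statement becomes true when sharpness is measured on a random mini-batch from each domain, because independent samples cannot cancel too well. We quantify this effect exactly.

Our results improve on the theorem of \citep{song} in three respects.
First, we show that a change is needed. The original bound fails at every smooth shared minimum with nonconstant sample loss, and its two halves are incompatible on every convex class of distributions (Section~\ref{sec:pitfalls}).
Second, we prove both halves for mini-batch sharpness, for the same three divergences and for $W_\infty$, with the optimal factor in the radius (Theorem~\ref{thm:main}). We need the loss to be convex in one block of parameters, such as the output bias of a deep network.
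Third, we find the optimal additive remainder at \emph{every} radius, up to absolute constants (Theorem~\ref{thm:remainder}). This identifies the shifts that sharpness can certify and those that it cannot.

\section{Preliminaries and Related Work}

\subsection{Domain Generalization}

Let $\gD_1,\dots,\gD_S$ be source distributions on a space $\gZ$; they may be empirical distributions. The loss $\ell(\theta,z)$ is continuous in $\theta\in\R^n$ and measurable in $z$. Throughout, the supremum of $|\ell(\cdot,z)|$ over any bounded set is assumed integrable under each source. We write
\[
\gL_P(\theta)=\E_{Z\sim P}\,\ell(\theta,Z),\qquad \gL_i=\gL_{\gD_i},\qquad \Ls=\frac1S\sum_{i=1}^S\gL_i .
\]

Shifts are measured by $\KL(Q\|P)$, by $\TV(Q,P)=\sup_E|Q(E)-P(E)|$, or by the Wasserstein distance $W_p$, $1\le p\le\infty$, of a measurable metric $d$. The $W_p$ ball of radius $\delta$ around $P$ consists of the laws of all $Z'$ that can be coupled with $Z\sim P$ so that $\|d(Z,Z')\|_p\le\delta$. We allow $d=\infty$. This includes the \emph{label-preserving metric} \citep{sinha} on pairs $(x,y)$, which equals $\|x-x'\|$ for equal labels and is infinite otherwise.

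For $\delta>0$, let $\gR(P)$ be the supremum of $\gL_Q(\theta)$ over the ball of radius $\delta$ around $P$. The \emph{average worst-case domain risk} of \citep{song} is
\[
\gE(\theta;\delta)=\frac1S\sum_{i=1}^S\gR(\gD_i).
\]
Suppose that $0\le\ell(\theta,\cdot)\le M$ in the KL and TV cases, and that $\ell(\theta,\cdot)$ is $L_x$-Lipschitz in the Wasserstein case. Pinsker's inequality and the definitions give the classical estimate
\begin{equation}\label{eq:classical}
\gE(\theta;\delta)\le\Ls(\theta)+b(\delta),\qquad
b(\delta)=\begin{cases}M\sqrt{\delta/2}&\text{for }\KL,\\ M\delta&\text{for }\TV,\\ L_x\delta&\text{for }W_p.\end{cases}
\end{equation}
The sharpness-based bounds on target risk in \citep{cha,zou,schapiro} keep an additive distance between source and target, in addition to the sharpness term. Those works also treat sampling error, which we do not. Our question is how much of $b(\delta)$ sharpness can replace.

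\subsection{Sharpness-Aware Minimization}

All parameter norms are Euclidean. The individual sharpness of \citep{song} is
$\gS_i(\theta;\rho)=\max_{\|\epsilon\|\le\rho}\gL_i(\theta+\epsilon)-\gL_i(\theta)$,
and $\gS_{\mathrm{global}}$ is defined in the same way from $\Ls$. We call these \emph{population} quantities, since they use the whole of each $\gD_i$.

Let $B_i$ consist of $m$ independent draws from $\gD_i$, and let $\gL_{B_i}$ be the average loss on $B_i$. The individual and global \emph{mini-batch sharpness} are
\begin{align*}
\gS_i^{(m)}(\theta;\rho)&=\E\max_{\|\epsilon\|\le\rho}\bigl(\gL_{B_i}(\theta+\epsilon)-\gL_{B_i}(\theta)\bigr),\\
\gS_{\mathrm{global}}^{(m)}(\theta;\rho)&=\E\max_{\|\epsilon\|\le\rho}\frac1S\sum_{i=1}^S\bigl(\gL_{B_i}(\theta+\epsilon)-\gL_{B_i}(\theta)\bigr).
\end{align*}
The first is the $m$-sharpness of Foret et al.~\citep{foret}, applied to one domain. It is natural here because practical methods, including the algorithm DGSAM of \citep{song}, compute their perturbations from one mini-batch per domain.

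Smaller $m$ has been observed to improve generalization \citep{foret,andriushchenko}. Luo et al.~\citep{luo} explain this through an implicit penalty $\E\|\nabla\gL_B\|$, which they bound below by the norm of the full gradient. The idea of trading a change of input for a change of weights appears in \citep{petzka,ma}, and Zhang et al.~\citep{zhang} relate SAM to adversarial training. For small shifts, Wasserstein robustness is known to act as a penalty on input gradients \citep{gao}. We build on these ideas. The new difficulty is that a shift treats every sample differently, while a whole mini-batch must share one weight perturbation. We resolve this at finite radius, without a Taylor expansion.

\section{Revisiting Individual Sharpness in Domain Generalization}\label{sec:main}

For a bounded loss that is $G$-Lipschitz in $\theta$, and for KL, TV or $W_1$ shifts, Theorem~3.2 of \citep{song} asserts that
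\begin{equation}\label{eq:claim}
\gE(\theta;\delta)\le\Ls(\theta)+\frac1S\sum_{i=1}^S\gS_i(\theta;\rho)
\end{equation}
whenever $\rho\ge b(\delta)/G$. It adds that the same inequality can fail with $\gS_{\mathrm{global}}$ in place of the average. Section~\ref{sec:pitfalls} shows why this statement must be modified. Sections~\ref{sec:worst} and~\ref{sec:remainder} give the replacement.

\subsection{Population Sharpness Pitfalls: Cancellation Within a Domain}\label{sec:pitfalls}

The proof of Lemma~B.2 in \citep{song} bounds both $\gR(\gD_i)$ and $\gL_i+\gS_i$ from above by $\gL_i+G\rho$. This does not order the two quantities, and the conclusion fails in a common situation.

\begin{proposition}\label{prop:false}
Suppose that every $\gL_i$ is $C^2$ near $\theta$ with $\nabla\gL_i(\theta)=0$, and that $\ell(\theta,\cdot)$ is bounded and not $\gD_1$-almost surely constant. Consider KL, TV, or $W_1$ with a bounded metric. There is $c>0$ such that, for all small $\delta$, inequality \eqref{eq:claim} fails whenever $\rho\le c\sqrt{b(\delta)}$. In particular, for small $\delta$ it fails at any fixed multiple of $b(\delta)/G$.
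\end{proposition}

For example, take $\ell(\theta,z)=1-\cos(\theta-z)$ and let every source be uniform on $\gZ=\{-1,0,1\}$. All assumptions of \citep{song} hold, and the proposition applies at the global minimum $\theta=0$.

One might hope to rescue the theorem by adding hypotheses. The next result shows that a broad class of hypotheses would erase the distinction between individual and global sharpness.

\begin{proposition}\label{prop:nogo}
Fix $S,\theta,\rho,\delta$ and one of the divergences above, and let $\ell(\theta,\cdot)$ be bounded. For a convex class $\gP$ of source distributions, the following are equivalent.
\begin{enumerate}
\item[(i)] Inequality \eqref{eq:claim} holds for all $\gD_1,\dots,\gD_S\in\gP$.
\item[(ii)] $\gE(\theta;\delta)\le\Ls(\theta)+\gS_{\mathrm{global}}(\theta;\rho)$ for all $\gD_1,\dots,\gD_S\in\gP$.
\item[(iii)] There is one probability measure $\nu$ on $\{\|\epsilon\|\le\rho\}$ such that $\gR(P)\le\int\gL_P(\theta+\epsilon)\,d\nu(\epsilon)$ for all $P\in\gP$.
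\end{enumerate}
\end{proposition}

Both propositions are proved in Appendix~\ref{app:pitfalls}.

\subsection{Worst-Case Domain Risk at the Optimal Radius}\label{sec:worst}

Fix an arbitrary parameter $\theta$, which need not be a minimum.

\begin{assumption}\label{ass:convex}
There is a linear subspace $\gH\subseteq\R^n$ such that $u\mapsto\ell(\theta+u,z)$ is convex on $\gH$ for every $z$.
\end{assumption}

Define the \emph{per-sample sharpness}, its slope at zero, and the average slope by
\[
\omega(z,r)=\max_{u\in\gH,\ \|u\|\le r}\ell(\theta+u,z)-\ell(\theta,z),\qquad
g(z)=\lim_{r\downarrow0}\frac{\omega(z,r)}r,\qquad
\bar G=\frac1S\sum_{i=1}^S\E_{\gD_i}\,g .
\]
The function $\omega(z,\cdot)$ is nonnegative, vanishes at zero, and is a maximum of convex functions of $r$. Hence the limit exists and
\begin{equation}\label{eq:slope}
\omega(z,r)\ge r\,g(z).
\end{equation}
For a differentiable loss, $g(z)$ is the norm of the gradient along $\gH$. Some of our statements use one of two further conditions. In each, the inequality involving $z$ is required for almost every $z$ under each source.
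\begin{itemize}
\item[\textbf{(T)}] \emph{Transport.} $\ell(\theta,\cdot)$ is $L_x$-Lipschitz, and $\ell(\theta,z')-\ell(\theta,z)\le\omega\bigl(z,Kd(z,z')\bigr)$ for all $z'$ with $d(z,z')<\infty$.
\item[\textbf{(R)}] \emph{Reweighting.} $0\le\ell(\theta,\cdot)\le M$, and $\ell(\theta,z)\le A\,g(z)$.
\end{itemize}

\paragraph{Deep networks satisfy these conditions.}
Let $f_\theta$ be the logit map of any network with an output bias, let $\ell$ be the cross-entropy, and let $\gH$ be the block of that bias. Assumption~\ref{ass:convex} holds because cross-entropy is convex in the logits. Replacing $x$ by $x'$ has the same effect as adding $f_\theta(x')-f_\theta(x)$ to the bias. So (T) holds for the label-preserving metric, with $K$ the Lipschitz constant of $f_\theta$ and $L_x=\sqrt2K$. The true-class coordinate of the gradient gives $g\ge1-e^{-\ell}\ge\ell/(1+\ell)$. So if the loss at $\theta$ is bounded by $M$, then (R) holds with $A=1+M$.

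\medskip
The cost of sharing a perturbation among $m$ samples turns out to be
\[
\kappa_m=\frac{\sqrt\pi\,\Gamma(\frac m2+1)}{\Gamma(\frac{m+1}2)}\sim\sqrt{\frac{\pi m}2}.
\]
For even $m$ this equals $2^m/\binom m{m/2}$. For instance, $\kappa_{32}\approx7.15$.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:convex} hold, and set
\[
\rho_m(\delta)=\begin{cases}
\kappa_m\,b(\delta)/\bar G&\text{for $\KL$, $\TV$ or $W_1$, under the hypotheses of \eqref{eq:classical} and $\bar G>0$},\\[.5ex]
\kappa_m\,K\delta&\text{for $W_\infty$, under \textup{(T)}}.
\end{cases}
\]
\begin{enumerate}
\item[(a)] For every $m\ge1$ and $\rho\ge\rho_m(\delta)$,
\[
\gE(\theta;\delta)\le\Ls(\theta)+\frac1S\sum_{i=1}^S\gS_i^{(m)}(\theta;\rho).
\]
\item[(b)] For each of the four divergences and every even $m$, part (a) becomes false if $\kappa_m$ is replaced by a smaller number. For odd $m$, the best factor lies in $[\kappa_{m-1},\kappa_m]$.
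\item[(c)] For every $S\ge2$ there is an instance satisfying all these hypotheses such that, for all four divergences and all $m$, $\rho$ and $\delta>0$,
\[
\gE(\theta;\delta)>\Ls(\theta)+\gS_{\mathrm{global}}^{(m)}(\theta;\rho).
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. For the three divergences of \citep{song}, the theorem replaces the Lipschitz constant $G$ in the radius by $\bar G/\kappa_m$. Since $\bar G$ averages the norms of per-sample gradients, it can be positive at the shared minima of Proposition~\ref{prop:false}.

For linear predictors the $W_\infty$ bound also has a converse. Let $\ell=\varphi(\langle\theta,x\rangle,y)$ with $\varphi(\cdot,y)$ convex and $\theta\ne0$. Use the label-preserving metric with $x\in\R^n$, and suppose that source inputs have unit norm. An input perturbation of size $\delta$ and a weight perturbation of size $\|\theta\|\delta$ produce the same set of predictions. Thus (T) holds with $\gH=\R^n$ and $K=\|\theta\|$. Since $\gS_i^{(m)}\le\gS_i^{(1)}$, we obtain
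\[
\gE(\theta;\delta)\le\Ls(\theta)+\frac1S\sum_{i=1}^S\gS_i^{(m)}\bigl(\theta;\kappa_m\|\theta\|\delta\bigr)\le\gE(\theta;\kappa_m\delta).
\]

\subsection{The Optimal Remainder at Every Radius}\label{sec:remainder}

For KL, TV and $W_1$, the radius in Theorem~\ref{thm:main} grows as the model becomes flatter, and the resulting sharpness term is at least $b(\delta)$. These cases validate the objective, but they are not numerically stronger than \eqref{eq:classical}. To benefit from flatness we need a radius that does not depend on $\bar G$, as in the $W_\infty$ case. We therefore study the remainder
\[
\Delta=\gE(\theta;\delta)-\Ls(\theta)-\frac1S\sum_{i=1}^S\gS_i^{(m)}(\theta;\rho)
\]
at an arbitrary radius. Fix $S,m,\rho,\delta$ and the positive constants in (T) or (R). Let $\Delta^*$ be the supremum of $\Delta$ over all spaces, losses, parameters and sources that satisfy Assumption~\ref{ass:convex} and that condition. For $s\ge0$, define
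\[
\tau_p(s)=\begin{cases}
1,&s<\sqrt m,\\
s,&s\ge\sqrt m,\ p\ge2,\\
\min\{s,(s^2/m)^{1/(2-p)}\},&s\ge\sqrt m,\ p<2,
\end{cases}
\]
and
\[
\psi(s)=\begin{cases}
\sqrt\delta,&s^2<4m\delta,\\[.5ex]
\delta\big/\log\bigl(1+\min\{s,\,s^2/(4m\delta)\}\bigr),&s^2\ge4m\delta .
\end{cases}
\]

\begin{theorem}\label{thm:remainder}
The following hold for all $S,m\ge1$ and $\rho\ge0$.
\begin{enumerate}
\item[(a)] For $W_p$ with $1\le p<\infty$ and $\delta>0$, under \textup{(T)},
\[
\frac{L_x\delta}2\;\tau_p\Bigl(\frac{2\rho}{K\delta}\Bigr)^{1-p}\le\Delta^*\le L_x\delta\;\tau_p\Bigl(\frac{\rho}{\sqrt7K\delta}\Bigr)^{1-p}.
\]
\item[(b)] For $\KL$ with $0<\delta\le1$, under \textup{(R)},
\[
\frac M{12}\,\psi\Bigl(\frac{7\rho}A\Bigr)\le\Delta^*\le2M\,\psi\Bigl(\frac{\rho}{\sqrt7A}\Bigr).
\]
\item[(c)] For $\TV$ with $0<\delta\le1$, under \textup{(R)}, $\Delta^*=M\delta$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:remainder}. For $W_2$, the theorem exhibits a threshold. If $\rho<\frac12\sqrt m\,K\delta$, half of the classical penalty $L_x\delta$ can remain. If $\rho\ge\sqrt{7m}\,K\delta$, then
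\[
\gE(\theta;\delta)\le\Ls(\theta)+\frac1S\sum_{i=1}^S\gS_i^{(m)}(\theta;\rho)+\frac{\sqrt7\,L_xK\delta^2}\rho,
\]
and the last term is at most $L_x\delta/\sqrt m$. For KL with $\delta\le1/m$, the radius $2A\sqrt{7m\delta}$ likewise leaves a remainder of at most $3M\sqrt{\delta/m}$. For TV and $W_1$, the remainder has order $b(\delta)$ at every radius. Finally, all the lower bounds are positive. So among these divergences, only $W_\infty$ admits a remainder-free bound at a radius determined by $m$, $\delta$ and the constants in (T) or (R).

\section{Methodology}\label{sec:method}

\subsection{Limitations of Averaging Per-Sample Perturbations}

Under (T) or (R), the loss increase that a shift causes on sample $j$ can be matched by a weight perturbation $V_j$ tailored to that sample. We need a single perturbation $\Phi$ for the whole batch. The average of the $V_j$ is unsuitable, because it retains only a fraction $1/m$ of each. By convexity, however, it suffices that each sample sees its own perturbation \emph{on average over the other samples}:
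\[
\E[\Phi\mid\text{sample }j]=V_j\qquad\text{for all }j.
\]
The sum $\E V_1+\sum_j(V_j-\E V_1)$ has this property, but its norm can reach order $m\|V_1\|_\infty$. Sharpness constrains the norm on every batch, so we need a better choice.

\subsection{Bounded Shared Perturbations}

The exact constant comes from a limit on cancellation among independent samples.

\begin{lemma}\label{lem:mean}
Let $X_1,\dots,X_m$ be i.i.d.\ integrable vectors in a Euclidean space, not necessarily centered. Then
\[
\E\|X_1\|\le\kappa_m\,\E\Bigl\|\frac1m\sum_{j=1}^mX_j\Bigr\|.
\]
\end{lemma}

For centered real variables, inequalities of this type go back to Hornich, and Mattner~\citep{mattner} found their optimal constants by a reduction to binomial laws. Domain gradients are not centered, so we give a proof without that hypothesis. It uses a reduction to binomial laws as well, followed by a comparison of characteristic functions in the manner of Haagerup~\citep{haagerup}.

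\begin{lemma}\label{lem:shared}
Let $\zeta,\zeta_1,\dots,\zeta_m$ be i.i.d., and let $V=V(\zeta)$ be a bounded $\gH$-valued function. Put
\[
[V]_m=\max\Bigl\{\|V\|_\infty,\ \bigl(\|\E V\|^2+m\,\E\|V-\E V\|^2\bigr)^{1/2}\Bigr\}.
\]
There is an $\gH$-valued $\Phi=\Phi(\zeta_1,\dots,\zeta_m)$ with $\E[\Phi\mid\zeta_j]=V(\zeta_j)$ for all $j$ and
\[
\|\Phi\|_\infty\le\min\bigl\{\kappa_m\|V\|_\infty,\ \sqrt7\,[V]_m\bigr\}.
\]
\end{lemma}

The first bound is dual to Lemma~\ref{lem:mean}. The second adapts the truncate-and-iterate method that Haagerup and Musat~\citep{musat}, following ideas of Pisier, used for Khintchine inequalities. Both lemmas are proved in Appendix~\ref{app:method}.

\subsection{How Mini-Batch Sharpness Controls Per-Sample Sharpness}

All our upper bounds follow from the next statement.

\begin{theorem}\label{thm:transfer}
Let Assumption~\ref{ass:convex} hold. Let $Z\sim\gD_i$, and let $R\ge0$ be a bounded random radius that may depend on $Z$ in any way. If
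\[
\rho\ge\kappa_m\|R\|_\infty\qquad\text{or}\qquad\rho\ge\sqrt7\,\max\bigl\{\|R\|_\infty,\sqrt m\,\|R\|_2\bigr\},
\]
then $\E\,\omega(Z,R)\le\gS_i^{(m)}(\theta;\rho)$.
\end{theorem}

\begin{proof}
Fix $\eta>0$ and a dense sequence $(e_k)$ in the unit ball of $\gH$. Let $\zeta=(Z,R)$, and set $V(\zeta)=Re_k$ for the first $k$ such that
\[
\ell(\theta+Re_k,Z)-\ell(\theta,Z)\ge\omega(Z,R)-\eta.
\]
This defines a measurable $V$ with $\|V\|\le R$, so $[V]_m\le\max\{\|R\|_\infty,\sqrt m\|R\|_2\}$. Take independent copies $\zeta_j=(Z_j,R_j)$ and let $B_i=(Z_1,\dots,Z_m)$. Lemma~\ref{lem:shared} gives $\Phi$ with $\|\Phi\|\le\rho$ almost surely. Using $\Phi$ as a candidate in the maximum, and then Jensen's inequality conditionally on $\zeta_j$, we get
\begin{align*}
\gS_i^{(m)}(\theta;\rho)&\ge\frac1m\sum_{j=1}^m\E\bigl[\ell(\theta+\Phi,Z_j)-\ell(\theta,Z_j)\bigr]\\
&\ge\frac1m\sum_{j=1}^m\E\bigl[\ell(\theta+V(\zeta_j),Z_j)-\ell(\theta,Z_j)\bigr]\ \ge\ \E\,\omega(Z,R)-\eta .
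\end{align*}
Let $\eta\downarrow0$.
\end{proof}

Convexity can be relaxed. Suppose only that $\ell(\theta+u,z)+\frac\beta2\|u\|^2$ is convex on $\gH$. Adding $\frac\beta2\|\epsilon\|^2$ to $\ell(\theta+\epsilon,z)$ does not decrease $\omega$, does not change $g$, and increases $\gS_i^{(m)}$ by at most $\beta\rho^2/2$. All our upper bounds therefore hold with this extra term. In a smooth network one may then take $\gH$ to be the bias of a fully connected first layer. The constant $K$ becomes the operator norm of that layer alone.

\section{Discussion and Future Directions}

We have shown that the separation between individual and global sharpness proposed by Song et al.\ holds for mini-batch sharpness, although their bound fails for population sharpness. The batch size enters the radius through the factor $\kappa_m$, which is exact for even $m$. We also determined the order of the remainder at every other radius.

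The analysis clarifies where the separation comes from. A batch with a fixed quota from each domain allows exact cancellation between domains, as in Theorem~\ref{thm:main}(c). A batch of $Sm$ independent draws from the mixture $\bar\gD$ of the sources does not. Concavity of $\gR$ (Appendix~\ref{app:pitfalls}) gives $\gE\le\gR(\bar\gD)$, so Theorem~\ref{thm:main} applies to such a pooled batch with the factor $\kappa_{Sm}$. For the same total number of samples, one perturbation per domain thus reduces the required radius by a factor of about $\sqrt S$.

Several questions remain. Our bounds concern the exact inner maximum, and we do not claim that the sequential updates of DGSAM minimize it. The constant $K$ can be large for deep networks, and we have not evaluated the bounds experimentally. Our lower bounds are worst-case over the stated classes, so particular architectures may admit smaller radii. Finally, we have not determined the exact factor for odd $m\ge3$ or the best constant in place of $\sqrt7$.

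\appendix

\section{Proofs of Section~\ref{sec:main}}

\subsection{Proofs of Propositions~\ref{prop:false} and~\ref{prop:nogo}}\label{app:pitfalls}

\begin{proof}[Proof of Proposition~\ref{prop:false}]
Let $f=\ell(\theta,\cdot)-\gL_1(\theta)$ and $v=\E_{\gD_1}f^2>0$. For small $t>0$, the measure $dQ_t=(1+tf)\,d\gD_1$ is a probability measure, and $\gL_{Q_t}(\theta)=\gL_1(\theta)+tv$. It satisfies
\[
\KL(Q_t\|\gD_1)\le t^2v,\qquad \TV(Q_t,\gD_1)\le t\sqrt v,\qquad W_1(Q_t,\gD_1)\le t\sqrt v\,\sup d .
\]
The first bound uses $\log(1+a)\le a$. The last uses a coupling that leaves the common mass in place. In each case we may take $t$ to be a fixed multiple of $b(\delta)$. Since $\gR(\gD_i)\ge\gL_i(\theta)$ for the other domains, there is $c_1>0$ with $\gE(\theta;\delta)-\Ls(\theta)\ge c_1b(\delta)$ for all small $\delta$.

By Taylor's theorem there is $C>0$ with $\gS_i(\theta;\rho)\le C\rho^2$ for all $i$ and all small $\rho$. Any $c<\sqrt{c_1/C}$ has the stated property.
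\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:nogo}]
We have (ii)$\Rightarrow$(i) because $\gS_{\mathrm{global}}\le\frac1S\sum_i\gS_i$. Averaging (iii) over the sources gives $\gE(\theta;\delta)\le\int\Ls(\theta+\epsilon)\,d\nu(\epsilon)$, which implies (ii).

For (i)$\Rightarrow$(iii), we first note that $\gR$ is concave. Indeed, if $Q$ and $Q'$ lie in the balls around $P$ and $P'$, then any mixture of $Q,Q'$ lies in the ball around the corresponding mixture of $P,P'$. For KL and TV this is joint convexity, and for $W_p$ it follows by mixing the couplings. Hence
\[
F(\nu,P)=\int\gL_P(\theta+\epsilon)\,d\nu(\epsilon)-\gR(P)
\]
is convex in $P$. It is affine and weakly continuous in $\nu$, and the probability measures on the closed ball form a weakly compact convex set.

Fan's minimax theorem \citep{fan} gives $\max_\nu\inf_PF=\inf_P\max_\nu F$ for any real function that is concave and upper semicontinuous on a compact convex set in its first variable, and convex on a convex set in its second. Applying (i) with all sources equal to $P$ gives $\max_\nu F(\nu,P)\ge0$ for each $P\in\gP$. This proves (iii).
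\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
\textbf{Part (a).} For KL, TV and $W_1$, apply Theorem~\ref{thm:transfer} with the constant radius $R=\rho/\kappa_m$. By \eqref{eq:slope} and \eqref{eq:classical},
\[
\frac1S\sum_{i=1}^S\gS_i^{(m)}(\theta;\rho)\ge\frac{\rho\,\bar G}{\kappa_m}\ge b(\delta)\ge\gE(\theta;\delta)-\Ls(\theta).
\]
For $W_\infty$, let $(Z,Z')$ couple $\gD_i$ and $Q$ with $d(Z,Z')\le\delta$, and put $R=Kd(Z,Z')$. Condition (T) and Theorem~\ref{thm:transfer} give
\[
\gL_Q(\theta)-\gL_i(\theta)\le\E\,\omega(Z,R)\le\gS_i^{(m)}(\theta;\rho).
\]
Take the supremum over $Q$ and average over $i$.

\medskip\noindent\textbf{Part (b).} Let $\gZ=[0,1]\times\{-1,1\}$ with the Euclidean metric, and take
\[
\ell(\theta,(x,y))=x+y\theta,\qquad\gH=\R,
\]
at $\theta=0$. Then $\omega(z,r)=r$, and all hypotheses hold with $M=L_x=K=\bar G=1$. Let all sources coincide, with $y$ uniform and independent of $x$. The mean absolute value of a simple random walk gives
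\[
\gS_i^{(m)}(0;\rho)=\rho\,\E\Bigl|\frac1m\sum_{j=1}^my_j\Bigr|=\rho\binom{2k}k4^{-k}=\frac\rho{\kappa_{2k}},\qquad k=\lfloor m/2\rfloor .
\]
It remains to compute the gap $\gE(0;\delta)-\Ls(0)$ for $\delta\le\frac12$.

For $W_\infty$, take $x\equiv0$. Moving it to $x\equiv\delta$ gives a gap of $\delta$. For the other divergences, take $x$ uniform on $\{0,1\}$ and move mass $a$ from $x=0$ to $x=1$, keeping $y$ uniform and independent. This increases the loss by $a$. It costs $a$ in TV and in $W_1$, and $2a^2+O(a^4)$ in KL. The gap is therefore $(1+o(1))\,b(\delta)$ as $\delta\to0$. In all four cases, a valid factor must be at least $\kappa_{2k}$.

\medskip\noindent\textbf{Part (c).} Use the same loss on $[0,1]\times\{-1,S-1\}$, again at $\theta=0$. Let $x$ be uniform on $\{0,1\}$ in every domain. Let $y\equiv S-1$ in the first domain and $y\equiv-1$ in the others. Since $\omega(z,r)\ge r$, the hypotheses hold with $M=L_x=K=1$ and $\bar G\ge1$.

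For every choice of batches, $\sum_i\gL_{B_i}(\epsilon)$ is independent of $\epsilon$. Hence $\gS_{\mathrm{global}}^{(m)}(0;\rho)=0$ for all $m$ and $\rho$. On the other hand, every ball of positive radius contains a distribution with a larger mean of $x$, so $\gE(0;\delta)>\Ls(0)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:remainder}}\label{app:remainder}

We first collect some facts about $h(a)=(1+a)\log(1+a)-a$, which is nonnegative on $[-1,\infty)$ and satisfies $h(a)\le a^2$ there. For $a>0$,
\[
h(a)=\int_0^a\log(1+v)\,dv=a^2\int_0^1\frac{1-v}{1+av}\,dv .
\]
Thus $h(a)/a$ increases and $h(a)/a^2$ decreases. Concavity of the first integrand and Jensen's inequality in the second integral give
\begin{equation}\label{eq:h}
\frac a2\log(1+a)\le h(a)\le a\log(1+a),\qquad\frac{a^2}{h(a)}\le2+\frac{2a}3 .
\end{equation}

\begin{proof}[Proof of the upper bounds]
It suffices to bound $\gL_Q(\theta)-\gL_i(\theta)-\gS_i^{(m)}(\theta;\rho)$ for one source $\gD_i$ and one $Q$ in its ball. Sharpness is nonnegative, so \eqref{eq:classical} covers TV, as well as the first branches of $\tau_p$ and $\psi$.

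\medskip\noindent\textbf{Case (i): $W_p$.} Let $s=\rho/(\sqrt7K\delta)\ge\sqrt m$ and $t=\tau_p(s)$. Take a coupling $(Z,Z')$ such that $D=d(Z,Z')$ satisfies $\E D^p\le\delta^p$. Set $R=KD\,\one\{D\le t\delta\}$. By the definition of $\tau_p$,
\[
\|R\|_\infty\le Kt\delta\le Ks\delta,\qquad m\,\E R^2\le mK^2\delta^2\,t^{\max\{2-p,0\}}\le K^2\delta^2s^2 .
\]
So the second condition of Theorem~\ref{thm:transfer} holds. By (T),
\[
\ell(\theta,Z')-\ell(\theta,Z)\le\omega(Z,R)+L_xD\,\one\{D>t\delta\}.
\]
The expectation of the first term is at most $\gS_i^{(m)}(\theta;\rho)$. That of the second is at most $L_x\E D^p/(t\delta)^{p-1}\le L_x\delta\,t^{1-p}$.

\medskip\noindent\textbf{Case (ii): KL.} Let $s=\rho/(\sqrt7A)$ satisfy $s^2\ge4m\delta$, and let $t=\min\{s,s^2/(4m\delta)\}$. For $Z\sim\gD_i$, put $\xi=\frac{dQ}{d\gD_i}(Z)-1$, so that $\E h(\xi)=\KL(Q\|\gD_i)\le\delta$. Set $R=A\xi\,\one\{0<\xi\le t\}$. Then $\|R\|_\infty\le As$, and \eqref{eq:h} gives
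\[
m\,\E R^2\le A^2m\delta\,\frac{t^2}{h(t)}\le A^2m\delta\Bigl(2+\frac{2t}3\Bigr)\le A^2\Bigl(\frac{s^2}2+\frac{s^2}6\Bigr)\le A^2s^2 .
\]
So Theorem~\ref{thm:transfer} applies. By (R) and \eqref{eq:slope}, we have $\xi\,\ell(\theta,Z)\le\omega(Z,R)+M\xi\,\one\{\xi>t\}$. Therefore
\[
\gL_Q(\theta)-\gL_i(\theta)=\E[\xi\,\ell(\theta,Z)]\le\gS_i^{(m)}(\theta;\rho)+M\delta\,\frac t{h(t)}\le\gS_i^{(m)}(\theta;\rho)+\frac{2M\delta}{\log(1+t)} .\qedhere
\]
\end{proof}

\begin{proof}[Proof of the lower bounds]
Let $\gZ=\{-1,0,1\}$, $\gH=\R$ and $\theta=0$. Let $P_q$ give mass $q/2$ to each of $\pm1$ and mass $1-q$ to $0$. All sources will equal $P_q$. The mean $\bar z$ of a batch satisfies
\begin{equation}\label{eq:rare}
\E|\bar z|\le\min\bigl\{q,\sqrt{q/m}\bigr\},
\end{equation}
by the triangle inequality and the Cauchy--Schwarz inequality.

\medskip\noindent\textbf{Case (i): $W_p$.} Let $s=2\rho/(K\delta)$, $t=\tau_p(s)\ge1$ and $q=t^{-p}$. Define
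\[
d(z,z')=t\delta\,|z-z'|,\qquad\ell(\theta,z)=L_x\Bigl(t\delta\,(1-|z|)+\frac{z\theta}K\Bigr).
\]
The function $\ell(0,\cdot)$ is $L_x$-Lipschitz. The inequality in (T) holds at $z=\pm1$ because $\omega(z,Kr)=L_xr$ there. It holds at $z=0$ because $0$ maximizes $\ell(0,\cdot)$.

The point mass $P_0$ is at distance $t\delta q^{1/p}=\delta$ from $P_q$, and its loss is larger by $L_x\delta\,t^{1-p}$. By \eqref{eq:rare},
\[
\gS_i^{(m)}(0;\rho)=\frac{L_x\rho}K\,\E|\bar z|\le\frac{L_x\delta\,t^{1-p}}2\,\min\Bigl\{\frac st,\ \frac{s\,t^{p/2-1}}{\sqrt m}\Bigr\}.
\]
The minimum is at most $1$ in each branch of the definition of $\tau_p$. Hence $\Delta\ge\frac12L_x\delta\,t^{1-p}$.

\medskip\noindent\textbf{Case (ii): KL.} Take $\ell(\theta,z)=M(|z|+z\theta/A)$, which satisfies (R). For $t\ge\sqrt\delta$ to be chosen, put
\[
\gamma=\frac\delta{3\log(1+t)},\qquad q=\frac\gamma t .
\]
Since $\delta\le1$, we have $\log(1+t)\ge\sqrt\delta\log2$. Thus $\gamma\le\sqrt\delta/2$ and $q\le\frac12$. By \eqref{eq:h} and $h(a)\le a^2$,
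\[
\KL(P_{q+\gamma}\|P_q)=q\,h(t)+(1-q)\,h\Bigl(\frac{-\gamma}{1-q}\Bigr)\le\gamma\log(1+t)+2\gamma^2\le\frac\delta3+\frac\delta2 .
\]
Hence $\gE(0;\delta)-\Ls(0)\ge M\gamma$.

Let $s=7\rho/A$ and $a=s^2/(4m\delta)$. By \eqref{eq:rare}, the sharpness is at most $\frac{Ms}7\min\{q,\sqrt{q/m}\}$. This is at most $M\gamma/2$ if $t\ge s$ or if $m\gamma t\ge s^2/12$. The inequality $\log(1+t)\le t/\sqrt{1+t}$ gives $m\gamma t\ge\frac13m\delta\sqrt{1+t}$. Consequently,
\[
\Delta^*\ge\frac{M\delta}{6\log(1+t)}\qquad\text{for every $t\ge\sqrt\delta$ with $t\ge s$ or $\sqrt{1+t}\ge a$.}
\]
If $a<1$, the choice $t=\sqrt\delta$ gives $\Delta^*\ge M\sqrt\delta/6$. If $a\ge1$, both $t=s$ and $t=a^2$ are allowed. Since $\log(1+a^2)\le2\log(1+a)$, the better choice gives
\[
\Delta^*\ge\frac{M\delta}{12\log(1+\min\{s,a\})}.
\]
In both cases $\Delta^*\ge M\psi(s)/12$.

\medskip\noindent\textbf{Case (iii): TV.} Use the loss of Case (ii) with source $P_0$. The sharpness vanishes at every radius, while $P_\delta$ lies in the ball and has loss $M\delta$.
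\end{proof}

\section{Proofs of Section~\ref{sec:method}}\label{app:method}

\subsection{Proof of Lemma~\ref{lem:mean}}

\begin{proof}
\textbf{Step 1: exponential variables.} Let $\eta_1,\dots,\eta_m$ be independent standard exponential variables. We claim that
\begin{equation}\label{eq:exp}
\E\Bigl|\sum_{j=1}^ma_j\eta_j\Bigr|\ge\frac1{\kappa_m}\sum_{j=1}^m|a_j|\qquad\text{for all }a\in\R^m .
\end{equation}
Every real random variable $Y$ satisfies
\[
\E|Y|=\frac2\pi\int_0^\infty\frac{1-\operatorname{Re}\E e^{\mathrm itY}}{t^2}\,dt .
\]
Let $N_j,N_j'$ be independent standard Gaussians. Then
\[
\operatorname{Re}\E e^{\mathrm it\sum_ja_j\eta_j}\le\prod_j\bigl|1-\mathrm ita_j\bigr|^{-1}=\prod_j(1+t^2a_j^2)^{-1/2}=\E e^{\mathrm it\sum_ja_jN_jN_j'} .
\]
So the left side of \eqref{eq:exp} is at least $F(a)=\E|\sum_ja_jN_jN_j'|$. The function $F$ is convex, positively homogeneous, and invariant under permutations and sign changes. Averaging over permutations gives $F(a)\ge\frac1m\sum_j|a_j|\cdot F(1,\dots,1)$. Conditioning on $N_1,\dots,N_m$,
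\[
F(1,\dots,1)=\sqrt{\frac2\pi}\;\E\Bigl(\sum_jN_j^2\Bigr)^{1/2}=\frac{2\,\Gamma(\frac{m+1}2)}{\sqrt\pi\,\Gamma(\frac m2)}=\frac m{\kappa_m}.
\]
This proves \eqref{eq:exp}. Taking all $a_j=1$ also shows that $\kappa_m\ge1$.

\medskip\noindent\textbf{Step 2: binomial variables.} Let $J\sim\mathrm{Bin}(m,\alpha)$. For every integer $0\le k\le m$ we claim that
\begin{equation}\label{eq:identity}
\E|J-k|=\E\Bigl|(1-\alpha)\sum_{j\le k}\eta_j-\alpha\sum_{j>k}\eta_j\Bigr| .
\end{equation}
This is immediate for $k=0$ and $k=m$. Otherwise, let $T=\sum_j\eta_j$ and $Y=T^{-1}\sum_{j\le k}\eta_j$. Then $Y\sim\mathrm{Beta}(k,m-k)$ is independent of $T$, so the right side equals $m\,\E|Y-\alpha|$.

Both sides are continuous in $\alpha$, equal $k$ at $\alpha=0$, and equal $m-k$ at $\alpha=1$. On $(0,1)$ both have second derivative
\[
2m(m-1)\binom{m-2}{k-1}\alpha^{k-1}(1-\alpha)^{m-k-1}.
\]
For the right side, this is $2m$ times the density of $Y$. For the left side, it follows by differentiating the Bernstein polynomial, since $|j+2-k|-2|j+1-k|+|j-k|=2\cdot\one\{j=k-1\}$. This proves \eqref{eq:identity}. Combining it with \eqref{eq:exp},
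\begin{equation}\label{eq:binomial}
\E|J-k|\ge\frac{(1-\alpha)k+\alpha(m-k)}{\kappa_m}.
\end{equation}
Both sides of \eqref{eq:binomial} are affine in $k$ between consecutive integers, so it holds for all real $k\in[0,m]$.

\medskip\noindent\textbf{Step 3: real variables.} Let $\alpha=\Pr(X_1>0)$. If $\alpha\in\{0,1\}$, there is no cancellation and the lemma follows from $\kappa_m\ge1$. Otherwise, put
\[
a_+=\E[X_1\mid X_1>0],\qquad a_-=-\E[X_1\mid X_1\le0],\qquad k=\frac{ma_-}{a_++a_-},
\]
and let $J$ count the positive $X_j$. Condition on the indicators $\one\{X_j>0\}$. Jensen's inequality and \eqref{eq:binomial} give
\begin{align*}
\E\Bigl|\sum_jX_j\Bigr|&\ge\E\bigl|a_+J-a_-(m-J)\bigr|=(a_++a_-)\,\E|J-k|\\
&\ge\frac{m\bigl((1-\alpha)a_-+\alpha a_+\bigr)}{\kappa_m}=\frac{m\,\E|X_1|}{\kappa_m}.
\end{align*}

\medskip\noindent\textbf{Step 4: vectors.} Apply Step~3 to $\langle X_j,e\rangle$ and average over $e$ uniform on the unit sphere. The average of $|\langle x,e\rangle|$ is a fixed positive multiple of $\|x\|$, so the lemma follows.
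\end{proof}

\subsection{Proof of Lemma~\ref{lem:shared}}

\begin{proof}
We give one construction for each bound.

\medskip\noindent\textbf{The bound $\kappa_m\|V\|_\infty$.} For an integrable $\gH$-valued function $f$ of $\zeta$, write $\bar f=\frac1m\sum_jf(\zeta_j)$. By Lemma~\ref{lem:mean},
\[
\bigl|\E\langle f(\zeta),V(\zeta)\rangle\bigr|\le\|V\|_\infty\,\E\|f(\zeta)\|\le\kappa_m\|V\|_\infty\,\E\|\bar f\| .
\]
Thus $\bar f\mapsto\E\langle f(\zeta),V(\zeta)\rangle$ is a well-defined linear functional, of norm at most $\kappa_m\|V\|_\infty$, on a subspace of the $\gH$-valued $L^1$ space of $(\zeta_1,\dots,\zeta_m)$. By the Hahn--Banach theorem and $L^1$--$L^\infty$ duality, there is $\Phi$ with $\|\Phi\|_\infty\le\kappa_m\|V\|_\infty$ and $\E\langle\bar f,\Phi\rangle=\E\langle f(\zeta),V(\zeta)\rangle$ for all $f$.

Averaging $\Phi$ over permutations of its arguments preserves both properties. After this averaging,
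\[
\E\langle f(\zeta_j),\Phi\rangle=\E\langle\bar f,\Phi\rangle=\E\langle f(\zeta_j),V(\zeta_j)\rangle
\]
for all $f$ and $j$. This says that $\E[\Phi\mid\zeta_j]=V(\zeta_j)$.

\medskip\noindent\textbf{The bound $\sqrt7\,[V]_m$.} By scaling, assume $[V]_m\le1$. Write $V_j=V(\zeta_j)$, $\mu=\E V$, $U_j=V_j-\mu$ and $\sigma^2=\E\|U_1\|^2$. Let $\Psi=\mu+\sum_jU_j$. Then
\[
\E[\Psi\mid\zeta_j]=V_j,\qquad\E\|\Psi\|^2=\|\mu\|^2+m\sigma^2\le1,\qquad\E\bigl[\|\Psi\|^2\mid\zeta_j\bigr]=\|V_j\|^2+(m-1)\sigma^2\le2 .
\]
In the expansion
\[
\|\Psi\|^2=(1-m)\|\mu\|^2+\sum_j\|V_j\|^2+2\sum_{j<k}\langle U_j,U_k\rangle,
\]
the summands are pairwise uncorrelated. We have $\Var(\|V_1\|^2)\le\E(\|V_1\|^2-\|\mu\|^2)^2\le4\sigma^2$, and $\E\langle U_j,U_k\rangle^2\le\sigma^4$ for $j\ne k$. Hence
\[
\E\|\Psi\|^4\le1+4m\sigma^2+2m(m-1)\sigma^4\le7 .
\]

Let $\Phi_0$ be the projection of $\Psi$ onto the ball of radius $c=\sqrt7/2$, and let $\Xi=\Psi-\Phi_0$. Since $(x-c)_+\le x^2/(4c)$, we have $\|\Xi\|\le\|\Psi\|^2/(2\sqrt7)$. By symmetry, there is one function $V'$ with $\E[\Xi\mid\zeta_j]=V'(\zeta_j)$ for all $j$. It satisfies $\|V'\|_\infty\le1/\sqrt7\le\frac12$.

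Put $\mu'=\E V'$. The vector $\mu'+\sum_j(V'(\zeta_j)-\mu')$ is the orthogonal projection of $\Xi$ in $L^2$ onto the sums of functions of a single $\zeta_j$. Therefore
\[
\|\mu'\|^2+m\,\E\|V'-\mu'\|^2\le\E\|\Xi\|^2\le\frac{\E\|\Psi\|^4}{28}\le\frac14 .
\]
We have found $\Phi_0$ with $\|\Phi_0\|_\infty\le\sqrt7/2$ and $\E[\Phi_0\mid\zeta_j]=V(\zeta_j)-V'(\zeta_j)$, where $[V']_m\le\frac12$.

Repeat the construction, after rescaling, with $V'$ in place of $V$, and continue in this way. We obtain $\Phi_0,\Phi_1,\dots$ with $\|\Phi_k\|_\infty\le2^{-k}\sqrt7/2$, and the residual functions tend to zero in $L^\infty$. The sum $\Phi=\sum_{k\ge0}\Phi_k$ satisfies $\|\Phi\|_\infty\le\sqrt7$, and its conditional expectations telescope to $\E[\Phi\mid\zeta_j]=V(\zeta_j)$.
\end{proof}

\end{document}
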